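\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|_1}

\title{The Minimax Regret of Stateful Posted Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for resources of limited capacity that arrive and depart over time, and competes with the best of a given set of inventory-dependent pricing policies. Emek, Lavi, Niazadeh and Shi introduced this problem and proved an $O(T^{3/4})$ regret bound for $k$-demand buyers. We determine the optimal rates. For $k$-demand buyers, and more generally for gross substitutes, the minimax regret is $\widetilde\Theta(\sqrt T)$. For arbitrary valuations and at most $W\ge3$ resources active at a time, it is $\Theta(T^{1-1/W})$, and the lower bound already holds for budget-additive buyers. The seller has full information and is never charged for changing his prices. The lower bound simulates a switching cost with hidden spikes, following the idea that Dekel, Ding, Koren and Peres used for composite losses.
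\end{abstract}

\section{Introduction}

Stateful posted pricing is a $T$-round game between a randomized seller and a sequence of buyers. It was introduced by \citet{ELNS} under the name \emph{dynamic resource allocation with capacity constraints}. Each \emph{resource} is active during an interval of rounds and arrives with a stock of at most $C$ units, which is never replenished. The set $A_t$ of resources that are active on round $t$ has size at most $W$.

At the start of round $t$, the seller learns which resources have just departed, and the names and stocks of those that have just arrived. He posts a price $p_t(i)\in(0,1]$ for each $i\in A_t$, where sold-out resources must be priced at $1$. The buyer has a valuation $v_t:2^{A_t}\to[0,1)$ with $v_t(\emptyset)=0$. She chooses the bundle $D\subseteq A_t$ that maximizes $v_t(D)-\sum_{i\in D}p_t(i)$, with ties broken by a fixed lexicographic order on indicator vectors. She receives one unit of each resource in $D$ and pays $P_t=\sum_{i\in D}p_t(i)$. Note that $P_t\le v_t(D)<1$, and that a resource priced at $1$ is never sold. The seller then observes all of $v_t$. The resources and valuations form an \emph{instance}, which an adversary fixes before the game.

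A \emph{pricing policy} maps an inventory (the active resources and their stocks) to a legal price vector. Let $g_t(\pi)$ be the payment that policy $\pi$ collects on round $t$ when it is run from round $1$ with an inventory of its own. The seller is given a set $\Pi$ of at most $n$ policies, and his \emph{regret} is
\[
R~=~\max_{\pi\in\Pi}\sum_{t=1}^Tg_t(\pi)-\sum_{t=1}^TP_t~.
\]
The \emph{minimax regret} is the supremum over $\Pi$, of the infimum over seller strategies, of the supremum over instances, of $\E[R]$. We assume throughout that $n\ge2$ and $T\ge\max\{2,\ln n\}$.

The seller can simulate every policy, so he always knows their inventories and past revenues. His difficulty is that he cannot always imitate them, because he may have sold a unit that the best policy still holds.

\paragraph{Earlier bounds.}
A \emph{$k$-demand} buyer assigns a value to each resource, and values a bundle at the sum of its $k$ best members. For such buyers, \citet{ELNS} reduce the problem to prediction with expert advice with switching costs \citep{KV}, and obtain a regret of $O((CW)^{1/4}T^{3/4}\sqrt{\log n})$. This covers their application to matching in dynamic bipartite graphs. They obtain a $\sqrt T$ rate for the special structure of job scheduling, a subject studied earlier by \citet{CDKN}. This leaves two questions. Where between $\sqrt T$ and $T^{3/4}$ is the right rate for $k$-demand buyers? And what happens for general valuations? For fixed $C$ and $W$, we know of no earlier lower bound above $\sqrt T$, and of no sublinear upper bound for general valuations.

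\paragraph{Simulated switching costs.}
Online problems with minimax regret $\widetilde\Theta(\sqrt T)$ are commonly called \emph{easy}, and those with minimax regret $\widetilde\Theta(T^{2/3})$ are called \emph{hard}. The multi-armed bandit with switching costs is hard \citep{DDKPa}; see \citet{Gan} and \citet{CCCEFK} for recent refinements. \citet{DDKPb} showed that the switching cost need not be part of the rules. When the loss is the minimum or the maximum of two consecutive values, the adversary can manufacture such a cost. He inserts \emph{spikes} whose timing and orientation the player cannot predict, which are harmless to a fixed action and costly to a player who switches.

We carry this idea over to pricing. A simulated cost of constant size would be useless here, since the seller has full information. We therefore use spikes at $W-1$ different frequencies, arranged so that each kind undoes the seller's protection against the more frequent kinds. Together they make a single change of policy cost $\Omega(T^{1-1/W})$.

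\paragraph{Results.}
For every fixed $C\ge1$ and $W\ge3$, and $T/\log n$ sufficiently large, we prove that the minimax regret for arbitrary valuations is
\[
\Theta\big(T^{1-1/W}(\log n)^{1/W}\big)~.
\]
Thus three resources give a hard problem with full information, and each further resource raises the exponent. The lower bound uses only \emph{budget-additive} valuations, which have the form $v(D)=\min\{a,\sum_{i\in D}u_i\}$ and are submodular.

For gross substitutes, a class that contains all $k$-demand valuations, the problem is easy. The minimax regret is $\sqrt{CWT\log n}$ up to a factor of $O(\log T)$. The same holds for arbitrary valuations when $W\le2$. Both upper bounds are attained by explicit strategies that run in polynomial time, given the simulations of the policies.

\paragraph{Organization.}
Sec.~\ref{sec:chase} recalls how \citet{ELNS} imitate a single policy. Sec.~\ref{sec:hard} proves the lower bound for budget-additive buyers. Sec.~\ref{sec:easy} presents a new way to select among policies and settles the case of gross substitutes. Sec.~\ref{sec:general} proves the matching upper bound for arbitrary buyers, and Sec.~\ref{sec:conc} concludes.

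\section{Chasing a Pricing Policy}\label{sec:chase}

Suppose that the seller decides on some round to imitate a policy $\pi$. His \emph{shortfall} on a set of rounds is the sum of $(g_t(\pi)-P_t)^+$ over those rounds. For $\alpha\in[\frac12,1)$, a \emph{$(B,\alpha)$-chaser} is a procedure whose expected shortfall in its first $L$ rounds is at most $BL^\alpha$. This must hold for all $L$, all policies, all starting rounds and inventories, and all instances in the class under consideration.

It suffices to achieve this for a known $L$, at the price of a factor of $4$ in $B$. Indeed, we can restart on blocks of lengths $1,2,4,\ldots$. Cutting the last block short cannot increase its shortfall, and $\sum_{i:2^i\le L}2^{i\alpha}\le4L^\alpha$.

To \emph{withdraw} a resource is to price it at $1$, and to \emph{pause} is to withdraw everything. A resource is \emph{short} if the seller has fewer units of it than $\pi$. Withdrawing resources outside the buyer's chosen bundle does not change her choice. The effect of withdrawing a chosen resource depends on her valuation.

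A valuation has the \emph{gross substitutes} property \citep{KC} if, whenever $D$ is an optimal bundle and some prices are raised, some optimal bundle at the new prices contains every member of $D$ whose price is unchanged. We need the following standard consequence, a form of the law of aggregate demand \citep{HM}.

\begin{lemma}\label{lem:gs}
Suppose that a gross substitutes buyer chooses $D$, and chooses $D'$ after a set $F$ is withdrawn. Then $|D'\setminus D|\le|D\cap F|$.
\end{lemma}

\begin{proof}
Lexicographic tie-breaking is equivalent to a sufficiently small perturbation of the prices, so we may assume that distinct bundles have distinct utilities. Withdraw $F\setminus D$, which changes nothing, and then withdraw the members of $F\cap D$ one by one. We show that each step adds at most one resource to the chosen bundle.

Suppose that withdrawing $i$ changes the choice from $D_1\ni i$ to $D_2$. At some intermediate price for $i$, the optimal bundles are exactly $D_1$ and $D_2$. If $D_2\setminus D_1$ had two members $j$ and $k$, then raising the price of $j$ at this point would leave $D_1$ as the only optimal bundle. Since $k\in D_2\setminus D_1$, this contradicts the gross substitutes property.
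\end{proof}

The next lemma and its proof are due to \citet{ELNS}, who state it for $k$-demand buyers.

\begin{lemma}\label{lem:elns}
If all buyers have the gross substitutes property, or if $W\le2$, there is an $(8\sqrt{CW},\frac12)$-chaser.
\end{lemma}

\begin{proof}
When $W\le2$, the conclusion of Lemma~\ref{lem:gs} holds for every valuation, so we may use it in both cases. Let $L$ be known. We prove the bound $2\sqrt{CWL}$, which is trivial if $L\le CW$. Otherwise, pause on each round with probability $\epsilon=\sqrt{CW/L}$. On the other rounds, post the prices of $\pi$ with the short resources withdrawn.

Call a round \emph{bad} if $\pi$ sells a short resource. A shortfall occurs only on pauses and bad rounds. The total number of units by which the seller is short starts at no more than $CW$. By Lemma~\ref{lem:gs} it never increases, and it decreases whenever he pauses on a bad round. Whether a round is bad does not depend on that round's coin, so the expected number of bad rounds is at most $CW/\epsilon$. The expected shortfall is at most $\epsilon L+CW/\epsilon=2\sqrt{CWL}$.
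\end{proof}

The $T^{3/4}$ bound follows by charging $O(\sqrt{CWT})$ for every change of policy, and running an experts algorithm designed for that switching cost.

\section{Budget-Additive Buyers are Hard}\label{sec:hard}

We first describe the construction informally. Let $m=W-1$. There are $m$ long-lived resources, kept in \emph{slots} $1,\ldots,m$, and on each round a fresh resource arrives in slot $0$. Every resource has one unit. Most buyers want only the fresh resource.

Occasionally there is a \emph{spike of type $j$}: a buyer who prefers the resource in slot $j$. After her visit that resource departs, and the fresh one takes its slot. A seller with full slots sells her what she prefers, and his slots remain full. If slot $j$ is sold out, she instead buys the fresh resource together with those in slots $1,\ldots,j-1$. Slot $j$ then remains sold out, and all the lower slots are emptied as well.

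Spikes of type $j$ have probability $M^{-j}$. To refill slot $j$, the seller must turn away ordinary buyers until such a spike occurs, which costs order $M^j$. If slot $j+1$ is sold out, this investment is destroyed about $M^{j+1}$ rounds later. If he does not maintain slot $1$, he loses revenue on every spike of type $1$. So he loses order $1/M$ per round until he pays order $M^m$ to refill the top slot. Over $M^{m+1}$ rounds, this acts as a switching cost of order $M^m$.

Finally, we force the seller to switch. Two policies earn the same revenue while keeping different resources. At an unpredictable time, a fair coin decides which of these resources enters the top slot.

\subsection{The Stochastic Instance}

Let $h=\lfloor\log_2n\rfloor$, assume that $T\ge2\cdot3^Wh$, and set
\[
M=\big\lfloor(T/2h)^{1/W}\big\rfloor\ge3~,\qquad L=M^W~,\qquad a_j=3^{j-W}\quad(0\le j\le m)~.
\]
Fix a small $\kappa\in(0,1)$. The instance consists of $h$ independent \emph{epochs} of at most $2L$ rounds each, followed by empty rounds. All resources have one unit, and none outlives its epoch. An epoch has two phases.

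On each round of the \emph{first phase}, two resources arrive, labeled $0$ and $1$. The buyer values every nonempty bundle at $a_0$. After each round the phase ends with probability $1/L$, and it ends for certain after $L$ rounds. Both resources depart after their round, except on the last round of the phase. There we draw a fair bit $\Lambda$, and the resource labeled $\Lambda$ stays and enters slot $m$.

The \emph{second phase} lasts $L$ rounds. At its start, new resources arrive in slots $1,\ldots,m-1$. On each round a fresh resource arrives in slot $0$, and the buyer's type is drawn independently. It equals $j\in\{1,\ldots,m\}$ with probability $M^{-j}$, and equals $0$ with the remaining probability, which is at least $\frac12$. Identifying resources with their slots, a buyer of type $j$ has the valuation
\begin{equation}\label{eq:val}
v(D)~=~\min\Big\{a_j\,,~\sum_{i\in D,\ i\le j}(a_i+\kappa a_0)\Big\}~.
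\end{equation}
After this round, the resource in slot $j$ departs. If $j\ge1$, the fresh resource moves to slot $j$, whether or not it was sold. None of these events depends on the seller's actions.

The name of each arriving resource records its round, epoch, phase and label, and the slots of all currently active resources. This information is determined by the past. It tells the seller nothing about the current buyer, and it lets a policy read these data from its inventory.

The set $\Pi$ contains one policy for each $\sigma\in\{0,1\}^h$. In the first phase of epoch $e$, this policy withdraws the resource labeled $\sigma_e$ and prices the other at $(1-\kappa)a_0$. In the second phase, it prices each slot $i$ that is in stock at $(1-\kappa)a_i$.

\begin{theorem}\label{thm:lower}
Let $W\ge2$, $h=\lfloor\log_2n\rfloor$ and $T\ge2\cdot3^Wh$. Even with $C=1$ and budget-additive buyers, the minimax regret is at least
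\[
\frac{T^{1-1/W}\,h^{1/W}}{64\,W\,4^W}~.
\]
\end{theorem}

\subsection{Analysis}

Fix a seller. By conditioning on his coins, we may assume that he is deterministic. Define his \emph{loss} on round $t$ as $\ell_t=v_t(A_t)-P_t$. The valuations are monotone, so $\ell_t\ge0$. The first lemma shows that total loss is essentially a lower bound on regret.

\begin{lemma}\label{lem:policy}
In every realization of the instance, some $\pi\in\Pi$ has $g_t(\pi)=(1-\kappa)v_t(A_t)$ for all $t$.
\end{lemma}

The second lemma establishes the simulated switching cost, whose size is
\[
\lambda~=~\frac{a_0M^m}{8m}~.
\]

\begin{lemma}\label{lem:cost}
Condition on any history after which the seller starts a second phase with slot $m$ sold out. His expected total loss in that phase is at least $\lambda$.
\end{lemma}

We prove both lemmas in Sec.~\ref{sec:tech}, after deriving the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
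Consider one epoch. Let $N_1$ and $N_0$ count the rounds of its first phase with and without a sale. Then
\[
\E[N_0+N_1]~=~L\big(1-(1-1/L)^L\big)~\ge~L/2~.
\]
Each round without a sale has loss $a_0$. Given the history through a round with a sale, that round ends the phase with probability at least $1/L$. Independently, $\Lambda$ selects a sold resource with probability at least $\frac12$. Hence the second phase starts with slot $m$ sold out with probability at least $\E[N_1]/(2L)$. By Lemma~\ref{lem:cost}, and since $\lambda/(2L)\le a_0$, the expected loss in the epoch is at least
\[
a_0\,\E[N_0]+\frac{\lambda}{2L}\,\E[N_1]~\ge~\frac\lambda4~.
\]
Summing over epochs and applying Lemma~\ref{lem:policy} gives $\E[R]\ge h\lambda/4-\kappa T$. This average bound also holds for every randomized seller, who therefore suffers it on some fixed instance. Since $M\ge3$, we have $M\ge\frac34(T/2h)^{1/W}$, and so
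\[
\frac{h\lambda}4~=~\frac{h\,3^{-W}M^{W-1}}{32m}~\ge~\frac{T^{1-1/W}h^{1/W}}{64\,W\,4^W}~.
\]
Letting $\kappa$ tend to zero completes the proof.
\end{proof}

\subsection{Technical Proofs}\label{sec:tech}

Both proofs use the following inequality, valid for $0\le j\le m$:
\begin{equation}\label{eq:sum}
\sum_{i<j}(a_i+a_0)~=~\Big(\frac{3^j-1}2+j\Big)a_0~<~a_j~.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
Let $\sigma_e$ be the bit $\Lambda$ of epoch $e$. This policy collects $(1-\kappa)a_0$ on each round of a first phase, and starts each second phase with every slot in stock.

Suppose that every slot is in stock and the buyer has type $j$. The bundle $\{j\}$ has utility $\kappa a_j$, and every larger bundle has the same value and a higher price. A bundle without $j$ has utility at most $\sum_{i<j}\kappa(a_i+a_0)$, which is less than $\kappa a_j$ by Eq.~\eqref{eq:sum}. So she buys $\{j\}$ and pays $(1-\kappa)a_j$. The sold resource is the one that departs, so every slot is again in stock on the next round.
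\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Say that slot $i$ is \emph{offered} if its price is at most $a_i$. An offered slot is necessarily in stock. We first observe that
\begin{quote}
$(*)$ if slot $j$ is not offered, a buyer of type $j$ buys every offered slot below $j$, and buys no slot $i\ge j$.
\end{quote}
Indeed, every bundle containing $j$ then has negative utility, and the slots above $j$ are worthless to her. On the slots below $j$, Eq.~\eqref{eq:sum} shows that the valuation in Eq.~\eqref{eq:val} is additive, and it values slot $i$ at more than $a_i$.

Number the rounds of the phase $1,\ldots,L$, let $\mu=a_0/(4m)$, and define
\[
\Phi_t~=~\mu\sum_{j=1}^mM^j\cdot\mathbf 1\{\text{slot $j$ is in stock at the start of round $t$}\}~.
\]
We define $\Phi_{L+1}$ as if the phase continued. We claim that, given any history after which slot $m$ is sold out at the start of round $t$,
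\begin{equation}\label{eq:drift}
\E\big[\ell_t-(\Phi_{t+1}-\Phi_t)\big]~\ge~\mu/M~.
\end{equation}
Let $k\in\{0,\ldots,m\}$ be the lowest slot that is not offered. Note that a sold-out slot $j\ge1$ is refilled only if the buyer has type $j$ and does not buy slot $0$.

Suppose that $k=0$. A buyer of type $0$ buys nothing, so $\E[\ell_t]\ge a_0/2$. Moreover,
\[
\E[\Phi_{t+1}-\Phi_t]~\le~\sum_{j=1}^mM^{-j}\cdot\mu M^j~=~a_0/4~.
\]
Eq.~\eqref{eq:drift} follows, since $a_0/4\ge\mu/M$.

Now suppose that $k\ge1$. Slot $0$ is offered, so by $(*)$ no sold-out slot is refilled. Hence $\ell_t-(\Phi_{t+1}-\Phi_t)\ge0$ for every type of buyer, and it suffices to consider type $k$, which has probability $M^{-k}$. If $k=1$, this buyer pays at most $a_0$, so $\ell_t\ge a_1-a_0\ge\mu$. If $k\ge2$, she buys slot $k-1$, so the potential drops by at least $\mu M^{k-1}$. In both cases Eq.~\eqref{eq:drift} holds.

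Let $N\le L$ be the number of rounds played before slot $m$ is first in stock. The event $\{t\le N\}$ is determined before round $t$, so we can sum Eq.~\eqref{eq:drift} to obtain
\[
\E\Big[\sum_{t\le N}\ell_t\Big]~\ge~\E\big[\mu N/M+\Phi_{N+1}\big]-\Phi_1~.
\]
If $N=L$ then $\mu N/M=\mu M^m$, and otherwise $\Phi_{N+1}\ge\mu M^m$. Also, $\Phi_1=\mu\sum_{j=1}^{m-1}M^j\le\mu M^m/2$. The right-hand side is therefore at least $\mu M^m/2=\lambda$, and the remaining losses are nonnegative.
\end{proof}

\section{Gross Substitutes are Easy}\label{sec:easy}

Our seller selects a policy $I_t$ on each round and chases it, restarting the chaser whenever the selection changes. Let $K$ be one plus the number of changes. By concavity, a $(B,\alpha)$-chaser has a total expected shortfall of at most $BT^\alpha K^{1-\alpha}$ on the resulting $K$ segments.

Bounding $K$ and the selector's regret separately is not enough. With a budget of $K\le\sqrt T$ switches, the worst-case regret is $\Omega(T/K)$ \citep{AT}, which leads only to $T^{2/3}$ when $\alpha=\frac12$. We instead design a selector that earns extra reward on every sequence that makes it switch often.

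\begin{lemma}\label{lem:select}
Let $B\ge1$ and $\alpha\in[\frac12,1)$, and define $J=\lceil\log_4T\rceil$, $\theta=2^{1-2\alpha}$ and $H=\sum_{l=0}^{J-1}\theta^l$. For every fixed sequence $g_1,\ldots,g_T\in[0,1]^n$, Algorithm~\ref{alg:select} satisfies
\[
\E\Big[\max_i\sum_{t=1}^Tg_t(i)-\sum_{t=1}^Tg_t(I_t)+BT^\alpha K^{1-\alpha}\Big]~\le~600\,HB\,T^\alpha(\ln n)^{1-\alpha}~.
\]
\end{lemma}

We feed the selector the simulated payments $g_t(\pi)$, repeating a policy if $|\Pi|<n$. These payments do not depend on the seller's actions, so the sequence $I_1,\ldots,I_T$ is independent of the chaser's coins. We may therefore condition on it and apply the chaser's guarantee to each segment. Any $(B,\alpha)$-chaser thus gives
\begin{equation}\label{eq:reduction}
\E[R]~\le~600\,HB\,T^\alpha(\ln n)^{1-\alpha}~.
\end{equation}

\begin{theorem}\label{thm:easy}
If all buyers have the gross substitutes property, or if $W\le2$, the seller can guarantee $\E[R]=O(\sqrt{CWT\log n}\,\log T)$. Conversely, if $h=\lfloor\log_2n\rfloor$ and $T\ge2CWh$, the minimax regret is at least $\sqrt{CWTh}/21$, even for $1$-demand buyers.
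\end{theorem}

\begin{proof}
The upper bound is Eq.~\eqref{eq:reduction} with the chaser of Lemma~\ref{lem:elns}, for which $H=J$.

For the lower bound, form $h$ groups of $N=\lfloor T/(2CWh)\rfloor$ \emph{seasons}. A season has $2CW$ rounds and its own $W$ resources, each with $C$ units. Its first $CW$ buyers value every nonempty bundle at $\frac13$. According to a fair coin, its last $CW$ buyers either all value every nonempty bundle at $\frac23$, or all value it at $0$. A unit earns at most $\frac13$ in expectation whether it is sold early or kept, so any seller earns at most $CW/3$ per season in expectation.

Take $2^h$ policies, each of which chooses, for each group, either the price $(1-\kappa)/3$ or the price $2(1-\kappa)/3$. As $\kappa\to0$, the low price earns $CW/3$ per season, and the high price earns $CW/3\pm CW/3$ with a random sign. Let $X$ be a sum of $N$ independent signs. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{N/3}$. Since $N\ge T/(4CWh)$, the minimax regret is at least
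\[
h\cdot\frac{CW}3\,\E[X^+]~\ge~\frac{hCW}6\sqrt{N/3}~\ge~\frac{\sqrt{CWTh}}{21}~.\qedhere
\]
\end{proof}

\subsection{The Selector}

Algorithm~\ref{alg:select} maintains multiplicative weights $w$ and lazy copies $x^0,\ldots,x^{J-1}$ of increasing precision. It draws one \emph{level} $Y$ at the start, and plays a distribution that magnifies the difference between copies $Y$ and $Y-1$. Fine levels switch often but are rarely drawn. With $\beta_j=1$, the average over levels would simply follow $w$. Taking $\beta_j$ slightly larger produces an extra reward whenever a copy is refreshed, and this reward pays for the switches.

The weight update has the form used by \citet{CMS}, and consecutive selections are coupled in the manner of \citet{KV} and \citet{GVW}. Sampling one term of a telescoping sum is the device of \citet{RG}. Predictors that combine several time scales also appear in \citet{KP} and, with switching costs, in \citet{DM}.

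\begin{algorithm}[t]
\caption{\sc Selector for Concave Switching Costs}\label{alg:select}
\begin{algorithmic}
\STATE set $\eta=(\ln n/T)^\alpha/(576HB)$, \ $\delta_l=2^{-l}/36$ \ and \ $c_l=\theta^l/H$
\STATE for $j=1,\ldots,J$, set $\beta_j=1+\sum_{l=0}^{j-1}c_l$ and $q_j=\beta_j2^{-j-1}$; set $q_0=1-\sum_{j=1}^Jq_j$
\STATE draw $Y\in\{0,\ldots,J\}$ from $q$, and initialize $w=x^0=\cdots=x^{J-1}=(\frac1n,\ldots,\frac1n)$
\FOR{$t=1$ to $T$}
\STATE set $x^J=w$ and $b=x^0/\norm{x^0}$
\STATE set $e^0=0$, and $e^j=2^{j+1}(x^j-x^{j-1})$ for $j=1,\ldots,J$
\STATE set $\nu^j=\big(1-\sum_ie^j(i)\big)\,b+e^j$ for $j=0,\ldots,J$
\STATE draw $I_t\sim\nu^Y$, maximally coupled with $I_{t-1}$
\STATE observe $g_t$, and set $r(i)=g_t(i)-\ip b{g_t}$ and $w'(i)=w(i)(1+\eta r(i))$ for all $i$
\IF{$\norm{w'}\in[\frac12,2]$}
\STATE set $w=w'$
\STATE for all $l<J$ and $i$ with $|x^l(i)-w(i)|>\delta_lw(i)$, set $x^l(i)=w(i)$ \hfill(\emph{refresh})
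\ELSE
\STATE set $w=x^0=\cdots=x^{J-1}=w'/\norm{w'}$ \hfill(\emph{reset})
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A subscript $t$ denotes the value used on round $t$. The coupling keeps $I_t=I_{t-1}=i$ with probability $\min\{1,\nu^Y_t(i)/\nu^Y_{t-1}(i)\}$, and otherwise draws $I_t$ in proportion to $(\nu^Y_t-\nu^Y_{t-1})^+$. Given $Y$, the law of $I_t$ is then $\nu_t^Y$, and the probability of a switch is $\frac12\norm{\nu_t^Y-\nu_{t-1}^Y}$. All quantities other than $Y$ and the $I_t$ are deterministic.

We check that the algorithm is well defined. Since $\sum_{l<J}c_l=1$, we have $q_j\le2^{-j}$ for $j\ge1$, so $q$ is a distribution. On every round, $\norm w\in[\frac12,2]$ and $|x^l-w|\le\delta_lw$ coordinatewise. It follows that $b\ge w/3$ and
\begin{equation}\label{eq:positive}
|e^j|~\le~2^{j+1}\cdot3\delta_jw~=~w/6~\le~b/2~.
\end{equation}
So $\nu^j$ is nonnegative, and its coordinates sum to $1$.

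\subsection{Analysis of the Selector}

Let $N$ be the number of resets. For $l<J$, let $V_l$ be the sum of the absolute changes made to the coordinates of $x^l$ by refreshes. Define
\[
U_l=2^{-l}V_l\qquad\text{and}\qquad Q=N+\sum_{l<J}c_lU_l~.
\]
The quantity $Q$ controls both the extra reward and the number of switches. Write $\gamma=1-\alpha\le\frac12$.

\begin{lemma}\label{lem:gain}
For every $i$, \ $\E\sum_t\big(g_t(i)-g_t(I_t)\big)\le\frac{\ln n}\eta+4\eta T-\frac Q{144\eta}$.
\end{lemma}

\begin{lemma}\label{lem:switch}
$\E[K^\gamma]\le2+4HQ^\gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Combine the two lemmas and use $Q^\gamma\le(\ln n)^\gamma(1+Q/\ln n)$. The coefficient of $Q$ is $4HB(T/\ln n)^\alpha-1/(144\eta)$, which is zero. With $G=HBT^\alpha(\ln n)^\gamma$, what remains is
\[
\frac{\ln n}\eta+4\eta T+2BT^\alpha+4G~\le~576G+G+3G+4G~.
\]
Here we used $\ln2\le\ln n\le T$, $\alpha\ge\frac12$ and $H,B\ge1$.
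\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
By the definitions, $\ip{\nu_t^j-b_t}{g_t}=\ip{e_t^j}{r_t}$ and $\ip{x_t^0}{r_t}=0$. Summation by parts gives
\[
\sum_{j}q_je^j~=~\sum_{j=1}^J\beta_j(x^j-x^{j-1})~=~(w-x^0)+\sum_{l<J}c_l(w-x^l)~.
\]
Therefore,
\begin{equation}\label{eq:split}
g_t(i)-\E[g_t(I_t)]~=~r_t(i)-\ip{w_t}{r_t}-\sum_{l<J}c_l\ip{w_t-x_t^l}{r_t}~.
\end{equation}
We will use $u\le\ln(1+u)+u^2$, which holds for $|u|\le\frac12$ and hence for $u=\eta r_t(i)$.

Split the rounds into stretches, each ending with a reset or with round $T$. A stretch begins with $\norm w=1$. If $Z$ is the value of $\norm{w'}$ on its last round, then $\eta\ip{w_t}{r_t}$ sums to $Z-1$ over the stretch. Following the weight of coordinate $i$ through the normalizations gives $\frac1n\prod_t(1+\eta r_t(i))\le\prod Z$, where the second product is over stretches. Hence,
\begin{equation}\label{eq:prod}
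\eta\sum_t\big(r_t(i)-\ip{w_t}{r_t}\big)~\le~\ln n+\eta^2T-\sum(Z-1-\ln Z)~\le~\ln n+\eta^2T-\frac N6~.
\end{equation}
The last step holds because $Z-1-\ln Z$ is nonnegative, and exceeds $\frac16$ outside $[\frac12,2]$.

Next, fix $l<J$ and a coordinate $k$. Split the rounds into runs, each ending with a refresh of $x^l(k)$, with a reset, or with round $T$. During a run of length $s$, the copy $x^l(k)$ has a constant value $x$, equal to $w(k)$ on the first round of the run. Let $y$ be the value of $w'(k)$ on its last round. Summing over the run,
\[
\eta\sum_t\big(w_t(k)-x\big)r_t(k)~\ge~y-x-x\ln\frac yx-\eta^2xs~,
\]
and
\[
y-x-x\ln\frac yx~=~\int_x^y\frac{u-x}u\,du~\ge~\frac{(y-x)^2}{2\max\{x,y\}}~\ge~0~.
\]
If the run ends with a refresh, then $|y-x|>\delta_ly$. In that case $\max\{x,y\}\le2|y-x|/\delta_l$, so the last fraction is at least $\delta_l|y-x|/4$. We sum over runs and coordinates and use $\norm{x_t^l}\le3$ to get
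\begin{equation}\label{eq:lazy}
\eta\sum_t\ip{w_t-x_t^l}{r_t}~\ge~\frac{\delta_lV_l}4-3\eta^2T~=~\frac{U_l}{144}-3\eta^2T~.
\end{equation}
Summing Eq.~\eqref{eq:split} over $t$ and substituting Eqs.~\eqref{eq:prod} and~\eqref{eq:lazy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Each reset causes at most one switch. Let $\Delta$ denote the change between two consecutive rounds that are not separated by a reset. Then $\norm{\Delta b}\le2\norm{\Delta x^0}/\norm{x^0}\le5\norm{\Delta x^0}$. Eq.~\eqref{eq:positive} gives $|\sum_ie^j(i)|\le\frac12$, so
\[
\tfrac12\norm{\Delta\nu^j}~\le~\tfrac34\norm{\Delta b}+\norm{\Delta e^j}~\le~4\norm{\Delta x^0}+\norm{\Delta e^j}~.
\]
It follows that $\E[K\mid Y=0]\le1+N+4U_0$ and, for $1\le j<J$,
\[
\E[K\mid Y=j]~\le~1+N+4U_0+2\cdot4^jU_j+4^jU_{j-1}~.
\]
When $Y=J$ we use $K\le T$. By Jensen's inequality, the subadditivity of $z\mapsto z^\gamma$, and the bound $q_j4^{j\gamma}\le\theta^j$,
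\begin{align*}
\E[K^\gamma]&~\le~1+N^\gamma+2U_0^\gamma+\sum_{j=1}^{J-1}\theta^j\big(\sqrt2\,U_j^\gamma+U_{j-1}^\gamma\big)+2^{-J}T^\gamma\\
&~\le~2+N^\gamma+3H\sum_{l<J}c_lU_l^\gamma~.
\end{align*}
Finally, $N\le Q$, and concavity gives $\sum_lc_lU_l^\gamma\le Q^\gamma$.
\end{proof}

\section{A Matching Upper Bound for Arbitrary Buyers}\label{sec:general}

Without Lemma~\ref{lem:gs}, one purchase can make many resources short. The instance of Sec.~\ref{sec:hard} exploits this by keeping a resource at each of $W-1$ time scales. It cannot occupy $W$ time scales and still leave room for fresh resources. The next chaser guesses an unoccupied scale, and pauses until the shorter-lived resources have departed.

\begin{lemma}\label{lem:general}
For $W\ge3$ and arbitrary valuations, there is a $(36C^2W^3,\,1-\frac1W)$-chaser.
\end{lemma}

When $\alpha=1-\frac1W\ge\frac23$, we have $H\le1/(1-2^{-1/3})\le5$. Eq.~\eqref{eq:reduction} then gives the following bound, which matches Theorem~\ref{thm:lower} in both $T$ and $n$.

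\begin{theorem}\label{thm:general}
For $W\ge3$ and arbitrary valuations, the seller can guarantee
\[
\E[R]~=~O\big(C^2W^3\,T^{1-1/W}(\log n)^{1/W}\big)~.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Consider a block of known length $L$, and let $M=L^{1/W}$. We bound the expected shortfall by $9C^2W^3L/M$. This is trivial if $M<2$, so assume that $M\ge2$. The chaser repeats the following \emph{cycle} until the block ends. Let $S$ be the set of resources that are active on the first round of the cycle.
\begin{enumerate}
\item Pause as long as $W$ members of $S$ are active.
\item Draw $j\in\{0,\ldots,W-1\}$ with probability proportional to $M^{-j}$, and pause for $\lfloor M^j\rfloor$ rounds.
\item Post the prices of $\pi$, with sold-out resources withdrawn, up to and including the first \emph{miss}: a round on which $\pi$ sells a resource that the seller has run out of.
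\end{enumerate}
The probability of drawing $j$ lies between $\frac12M^{-j}$ and $M^{-j}$.

During stage 1, only members of $S$ are active, so $\pi$ makes a sale on at most $CW$ rounds. Stage 2 has expected length at most $W$. In stage 3, the seller and $\pi$ sell the same bundle at the same prices on every round before the miss. Thus each cycle, conditioned on the past, has an expected shortfall of at most $CW+W+1\le3CW$. It remains to count the cycles.

No resource becomes short on arrival, during a pause, or on a round when both sell the same bundle. Hence the resource that causes a miss belongs to $S$. When stage 2 begins, at most $W-1$ members of $S$ are active. The \emph{remaining lifetime} of each is the number of rounds of the block, from that round on, in which it is active. At least one of the $W$ intervals
\[
(M^j,M^{j+1}]~,\qquad j=0,\ldots,W-1~,
\]
contains none of these remaining lifetimes. Call the smallest such $j$ the \emph{class} of the cycle, and call the cycle \emph{lucky} if its draw equals its class. The instance is fixed, so the class is determined before the draw. A cycle of class $j$ is therefore lucky with conditional probability at least $\frac12M^{-j}$.

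In a lucky cycle of class $j$, every member of $S$ with remaining lifetime at most $M^{j+1}$ departs before stage 3. If the cycle ends with a miss, then on that round $\pi$ sells a resource that is active for more than $M^{j+1}$ rounds of the block. There are at most $WL/M^{j+1}$ such resources, and $\pi$ sells each at most $C$ times. Every cycle but the last ends with a miss, so there are at most $CWL/M^{j+1}+1$ lucky cycles of class $j$.

Only the last cycle can fail to reach stage 2. Since $M^{W-1}=L/M$, the expected number of cycles is at most
\[
1+\sum_{j=0}^{W-1}2M^j\Big(\frac{CWL}{M^{j+1}}+1\Big)~\le~1+\frac{2CW^2L}M+4M^{W-1}~\le~\frac{3CW^2L}M~.
\]
Multiplying by $3CW$ gives the claimed bound for a known $L$. The doubling argument of Sec.~\ref{sec:chase} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conc}

The difficulty of stateful posted pricing depends on how buyers replace a resource that is unavailable. If one missing resource is replaced by at most one other, the problem is easy, and the $T^{3/4}$ bound of \citet{ELNS} improves to $\widetilde O(\sqrt T)$. If it can be replaced by several, hidden spikes simulate a switching cost that grows with the horizon, and the minimax regret is $\Theta(T^{1-1/W})$ for $W\ge3$. One pricing model thus yields an infinite sequence of distinct rates, all with full information.

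We have not determined whether the factor $\log T$ in Theorem~\ref{thm:easy} is necessary, nor the optimal dependence on $C$ and $W$ of the constant in Theorem~\ref{thm:general}. Our upper bounds concern expected regret, and rely on the gains of levels that are rarely drawn, so the rates with high probability may be different. Finally, the proof of Theorem~\ref{thm:lower} uses the fact that departures are not announced in advance. It would be interesting to know how much such announcements help.

\end{document}
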